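# Network Coding Does Not Close the Directed Flow-Cut Gap

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a directed graph, the minimum multicut can exceed the maximum multicommodity flow by a polynomial factor. We show that a polynomial gap remains when flow is replaced by network coding. There are acyclic $n$-node networks with unit capacities whose minimum multicut is $\Omega(n)$, but in which independent messages can be sent at total rate only $O(n^{17/18})$. The bound covers nonlinear codes of every block length with vanishing error. We obtain the same $\Omega(n^{1/18})$ gap between the directed sparsest cut and the concurrent coding rate. This answers, with a polynomial factor, Blasiak's question of whether the coding rate is always at least half the multicut. It also shows that no system of edge-cut inequalities approximates the capacity of directed networks within a subpolynomial factor.

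**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; E.4 [Data]: Coding and Information Theory

**Keywords:** directed multicut, directed sparsest cut, flow-cut gap, network coding

## 1. INTRODUCTION

Cuts are the usual explanation for why a network cannot carry more traffic. In undirected graphs this explanation is accurate to a logarithmic factor, by the line of work that began with Leighton and Rao [15]. Directed graphs behave much worse. Saks, Samorodnitsky and Zosin [16] found instances with $k$ pairs whose minimum multicut is almost $k$ times the maximum flow. Chuzhoy and Khanna [7] obtained a gap of $\tilde\Omega(n^{1/7})$ on $n$ nodes. The upper bound has come down from Gupta's $O(n^{1/2})$ [10] to $\tilde O(n^{11/23})$, by Agarwal, Alon and Charikar [1], and recently to $n^{1/3+o(1)}$, by Bodwin and Samborska [6].

One may suspect that the fault lies with flows, since a node that handles information can combine its inputs as well as forward them. For multicast, such *network coding* attains the cut bound exactly [3], and Agarwal and Charikar [2] related its advantage over routing to integrality gaps for Steiner trees. For source-sink pairs, Blasiak [4] showed that coding removes the entire gap in the graphs of [16]: there the coding rate equals the minimum multicut. She left open whether twice the coding rate is always at least the multicut. Even a polylogarithmic factor here would give directed networks an approximate max-flow min-cut theorem for information.

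We prove that there is no such theorem. We construct networks in which the multicut is $\Omega(n^{1/18})$ times the coding rate, and in which routing achieves a $1-\epsilon$ fraction of that rate, for any fixed $\epsilon>0$. Together with the upper bounds above, this shows that the worst ratio of multicut to coding rate is $n^{\Theta(1)}$. The same gap holds for sparsest cut. Our exponent is smaller than that of [7], so we do not improve the flow-cut gap itself.

The difficulty is to bound the rate of arbitrary codes by a quantity far below every cut. The standard combinatorial bounds on coding rates [11, 13, 14] are all given by cuts, so they cannot do this. Large gaps are known between the coding rate and more demanding notions of cut, such as meagerness [11], but those can far exceed the sparsest cut. The closest result we know is a recent $\Omega(\sqrt{\log k})$ gap between the cut bound and the coding capacity of undirected networks [17], a setting in which the gap is at most $O(\log k)$.

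Our construction follows Chuzhoy and Khanna [7] in laying randomly layered graphs along a system of unique paths. Obtaining unique paths from convexity is a familiar idea [5, 7, 12]. We add two ingredients. The first is a system in which paths remain unique after one change of direction, built from the neighborliness of the moment curve [9]. The second is a charging scheme that uses this property to divide the information on an edge among the pairs that share it.

## 2. PRELIMINARIES

A *network* is a directed graph with $k$ source-sink pairs $(s_j,t_j)$. Our networks are acyclic and every edge has capacity 1. An edge set *separates* pair $j$ if it meets every $s_j$-$t_j$ path. We write $CUT$ for the least size of a set that separates all pairs. We write $FLOW$ for the largest total value of a fractional multicommodity flow. By LP duality, $FLOW$ equals

$$\min\Big\{\sum_e l_e \;:\; l\ge 0,\ \sum_{e\in P}l_e\ge 1\text{ for every $j$ and every $s_j$-$t_j$ path }P\Big\}.\tag{1}$$

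### 2.1 Definitions

Source $s_j$ holds a message $X_j$. The messages are independent, and each is uniform on a finite set.

**DEFINITION 2.1.** *A* code *of block length $T$ assigns a $T$-bit symbol to every edge. The symbol is an arbitrary function of the symbols entering the tail of the edge and of any message held there. Sink $t_j$ computes an estimate $\hat X_j$ from the symbols entering it.*

**DEFINITION 2.2.** *Rates $r_1,\dots,r_k\ge0$ are* achievable *if for every $\eta>0$ there is a code, of some block length $T$, with $H(X_j)\ge T(r_j-\eta)$ and $\Pr[\hat X_j\ne X_j]\le\eta$ for all $j$. The* coding rate *$CODE$ is the supremum of $\sum_j r_j$ over achievable rates.*

Routing is a special case of coding, so $FLOW\le CODE$. Induction along a topological order gives the following.

**FACT 2.3.** *Let $K$ be a set of edges. The symbols entering a node $x$ are determined by the symbols on $K$ together with the messages of those sources that have a path to $x$ avoiding $K$.*

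### 2.2 Information Inequalities

We use the chain rule, data processing, Fano's inequality and two other standard facts [8].

**FACT 2.4.** *If $Y_1,\dots,Y_p$ are mutually independent given $(X,W)$, then $I(X;Y_1,\dots,Y_p\mid W)\le\sum_i I(X;Y_i\mid W)$.*

Indeed, the joint entropy of the $Y_i$ is subadditive given $W$ and additive given $(X,W)$.

**FACT 2.5.** *If $X$ is independent of $(W,W')$, then $I(X;Y\mid W)\le I(X;Y\mid W,W')$.*

This holds because the right side equals $I(X;Y,W'\mid W)$.

### 2.3 How Codes Beat Cuts

A known example [11] shows what we must prevent. Join all sources to the tail of one edge $e$, and join its head to all sinks. Add an edge from $s_i$ to $t_j$ whenever $i\ne j$. Then $CUT=1$. However, $e$ can carry the XOR of all messages, and each sink can cancel those it does not want. So $CODE\ge k$.

The code works because each unwanted message reaches the sink by a second route. Our network has no such routes for enough of the messages that share an edge.

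## 3. THE NETWORK

Fix a prime $q$ and a positive integer $L$. A *direction* is an integer in $\Theta=\{0,\dots,q-1\}$. Let

$$\Gamma=\mathbb Z_{q^2}\times\mathbb Z_{q^3}\times\mathbb Z_{q^4}\times\mathbb Z_{q^6}.$$

For $1\le h\le q-1$ and $\theta\in\Theta$, define the *step*

$$\delta_h(\theta)=(\theta,\ \theta^2,\ \theta^3,\ q\theta^4-h\theta).$$

A *site* is a tuple $(h,x,z,z')\in\{1,\dots,q\}\times\Gamma\times\mathbb F_q\times\mathbb F_q$. We call $h$ its *layer* and $x$ its *position*. There are $N=q^{18}$ sites.

Each triple $(\theta,y,\beta)\in\Theta\times\Gamma\times\mathbb F_q$ defines a *strip* of direction $\theta$, consisting of the sites

$$\Big(h,\ \ y+\sum_{g<h}\delta_g(\theta),\ \ z,\ \ \theta z+\beta\Big),\qquad 1\le h\le q,\quad z\in\mathbb F_q .$$

There are $k=q^{17}$ strips, and each will serve one source-sink pair. The $q$ sites of a strip that lie in one layer form a *column*. They all have the same position.

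**LEMMA 3.1.** *Every site lies in exactly one strip of each direction. Two distinct strips share at most one site.*

PROOF. A site and a direction determine $y$ and $\beta$. This proves the first claim, and shows that strips of equal direction are disjoint.

Consider strips of directions $a\ne b$. Between layers $h\neq h'$, the difference of the first coordinates of their positions changes by $(h-h')(a-b)$, which is nonzero modulo $q^2$. So their positions agree in at most one layer. In that layer, $az+\beta=bz+\beta'$ has exactly one solution $z$. ☐

**Construction** *Network*$(q,L)$

1. For each site $v$, create nodes $v^-,v^+$ and the *main edge* $e_v=(v^-,v^+)$.
2. **for** each strip $j$:
3. &emsp;Create a source $s_j$ and a sink $t_j$.
4. &emsp;Give each site $v$ of $j$ a uniformly random label $\rho_j(v)\in\{1,\dots,L\}$, independently of all other choices.
5. &emsp;Add $(s_j,v^-)$ whenever $\rho_j(v)=1$, and $(v^+,t_j)$ whenever $\rho_j(v)=L$.
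6. &emsp;Add the *link* $(v^+,w^-)$ whenever $v,w$ lie in $j$, $w$ is in a later layer than $v$, and $\rho_j(w)=\rho_j(v)+1$.

The sites of $j$ with label $\ell$ form *row* $\ell$ of $j$. By Lemma 3.1, each link belongs to exactly one strip. The graph is simple and acyclic, and it has $2N+2k\le4N$ nodes. Our main result is proved in Section 5.4.

**THEOREM 3.2.** *Let $0<\epsilon<1$, and let $q\ge384L/\epsilon^3$ be prime. For some choice of the labels,* Network$(q,L)$ *satisfies*

$$(1-\epsilon)N\le CUT\le N\qquad\text{and}\qquad(1-\epsilon)\frac NL\le FLOW\le CODE\le\frac NL .$$

**COROLLARY 3.3.** *For every large $n$ there is an acyclic $n$-node network with unit capacities in which $CUT=\Omega(n)$ and $CODE=O(n^{17/18})$.*

PROOF. Fix $\epsilon=1/2$. Take a prime $q$ between $\frac12(n/4)^{1/18}$ and $(n/4)^{1/18}$, let $L=\lfloor q/3072\rfloor$, and pad the network with isolated nodes. ☐

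## 4. ANALYZING PATHS

### 4.1 Key Ideas in the Proof

We will see that every $s_j$-$t_j$ path stays inside strip $j$ and crosses each of its $L$ rows. Thus a unit of flow uses $L$ units of capacity on main edges, and $FLOW\le N/L$. On the other hand, the rows of different strips are unrelated. Sites deleted to block one strip do little to block the others, which makes every multicut large.

A code could escape the bound $N/L$ if one symbol on $e_u$ served many of the $q$ strips through $u$. From the viewpoint of strip $j$, the messages of the other strips are noise on $e_u$. We show that a strip of smaller direction can influence $j$ only through $u$, and afterwards only in higher rows. Hence this noise is independent at different sites of a row, and none of it gets around the row to the sink. The row then acts as a set of parallel noisy channels, and $j$ must pay separately for its use of each.

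### 4.2 Walks with One Turn

**LEMMA 4.1.** *Let $a\le b$ be directions and let $1\le\tau\le q$. Put $c_h=a$ for $h<\tau$ and $c_h=b$ for $h\ge\tau$. If $\theta_1,\dots,\theta_{q-1}\in\Theta$ satisfy*

$$\sum_{h=1}^{q-1}\delta_h(\theta_h)=\sum_{h=1}^{q-1}\delta_h(c_h)\quad\text{in }\Gamma,\tag{2}$$

*then $\theta_h=c_h$ for every $h$.*

PROOF. The coordinates of a step are nonnegative integers smaller than $q$, $q^2$, $q^3$ and $q^5$, respectively. Sums of $q-1$ steps therefore stay below the moduli, and (2) holds in $\mathbb Z^4$.

Let $\lambda_h=h-\tau+\frac12$, so that $0<|\lambda_h|<q$. Define

$$f_h(\theta)=q(\theta-a)^2(\theta-b)^2-\lambda_h\theta .$$

This equals $q\theta^4-h\theta$ plus a polynomial in $\theta$ of degree at most three that does not depend on $h$. So $f_h(\theta)$ is a fixed affine function of $\delta_h(\theta)$, and (2) gives

$$\sum_h f_h(\theta_h)=\sum_h f_h(c_h).$$

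It remains to show that $c_h$ is the unique minimizer of $f_h$ on $\Theta$. If $\theta\notin\{a,b\}$, then $\theta-a$ and $\theta-b$ are nonzero integers, and

$$f_h(\theta)-f_h(c_h)\ge q|\theta-c_h|-|\lambda_h|\,|\theta-c_h|>0 .$$

If $a<b$, then $f_h(b)-f_h(a)=-\lambda_h(b-a)$. This is positive for $h<\tau$ and negative for $h\ge\tau$, as required. ☐

### 4.3 Structural Lemmas

Let $i,j$ be strips, possibly equal. Let $P$ be a path from $s_i$ to $w^-$, where $w$ is a site of $j$. No edge enters a source or leaves a sink, so $P$ visits sites $v_1,\dots,v_p=w$ in layers $h_1<\dots<h_p$, joined by links. The site $v_1$ lies in $i$.

**DEFINITION 4.2.** *The* itinerary *of $P$ is the sequence $\theta_1,\dots,\theta_{q-1}$ in which $\theta_h$ is*

- *the direction of $i$, if $h<h_1$;*
- *the direction of the strip that owns the link from $v_r$ to $v_{r+1}$, if $h_r\le h<h_{r+1}$;*
- *the direction of $j$, if $h\ge h_p$.*

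By telescoping, $\sum_h\delta_h(\theta_h)$ is the position of the last column of $j$ minus the position of the first column of $i$.

**LEMMA 4.3.** *Every $s_j$-$t_j$ path contains exactly $L$ main edges, one from each row of $j$.*

PROOF. The last site on the path lies in $j$, so the path up to that site has an itinerary with $i=j$. Apply Lemma 4.1 with $a=b$ equal to the direction of $j$. It shows that every link on the path has this direction. The first site lies in $j$, and each site lies in only one strip of a given direction. So all the links belong to $j$, and the labels along the path are $1,2,\dots,L$. ☐

**LEMMA 4.4 (Crossing Lemma).** *Suppose that strips $i$ and $j$ share a site $u$, and that $i$ has the smaller direction. Let $P$ be a path from $s_i$ to $w^-$, where $w\neq u$ is a site of $j$. Then $P$ contains $e_u$, and $\rho_j(w)>\rho_j(u)$.*

PROOF. Let $a<b$ be the directions of $i$ and $j$, and let $\tau$ be the layer of $u$. Following $i$ up to layer $\tau$ and then following $j$ leads from the first column of $i$ to the last column of $j$. So the itinerary of $P$ satisfies (2). By Lemma 4.1, $\theta_h=a$ for $h<\tau$ and $\theta_h=b$ for $h\ge\tau$.

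If $h_1>\tau$, we would have $\theta_\tau=a$. If $h_p<\tau$, we would have $\theta_{h_p}=b$. If $h_r<\tau<h_{r+1}$ for some $r$, we would have $\theta_{\tau-1}=\theta_\tau$. All three are impossible, so some $v_r$ lies in layer $\tau$.

The links before $v_r$ have direction $a$. Going forward from $v_1$, they all belong to $i$. The links after $v_r$ have direction $b$. Going backward from $w$, they all belong to $j$. Hence $v_r$ lies in both strips, and $v_r=u$ by Lemma 3.1. Since $w\ne u$, we have $r<p$. Thus $P$ contains $e_u$, and $\rho_j(w)=\rho_j(u)+p-r$. ☐

## 5. THE CHARGING SCHEME

### 5.1 Intuition

Fix any labels and any code of block length $T$. Let $Y_u$ be the symbol on $e_u$. A flow tells us how much of an edge each pair uses, but a code does not. We define a substitute by revealing the messages of the strips through $u$ one at a time, in decreasing order of direction. Each strip is charged for what its message adds to our knowledge of $Y_u$.

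**DEFINITION 5.1.** *For a site $u$ of strip $j$, let $B_j(u)$ be the set of strips through $u$ whose direction is smaller than that of $j$. The* charge *of $j$ at $u$ is*

$$\varphi_j(u)=I\big(X_j;\,Y_u\ \big|\ (X_i)_{i\notin B_j(u)\cup\{j\}}\big).$$

The next two lemmas say that charges behave like flow values. They respect the capacities, and each row carries at least as much charge as the information delivered to its sink.

### 5.2 Capacity Lemma

**LEMMA 5.2.** *For every site $u$, $\ \sum_{j\ni u}\varphi_j(u)\le T$.*

PROOF. Let $Z_\theta$ be the message of the strip of direction $\theta$ through $u$. Let $W$ consist of all other messages. By the chain rule, the sum equals

$$\sum_{\theta=0}^{q-1}I(Z_\theta;Y_u\mid Z_{\theta+1},\dots,Z_{q-1},W)=I(Z_0,\dots,Z_{q-1};Y_u\mid W)\le H(Y_u)\le T.\quad ☐$$

### 5.3 Row Lemma

**LEMMA 5.3.** *For every strip $j$ and every row $R$ of $j$,*

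$$I(X_j;\hat X_j)\le\sum_{u\in R}\varphi_j(u).$$

PROOF. By Lemma 3.1, the sets $B_j(u)$ for $u\in R$ are pairwise disjoint. Let $B$ be their union. Let $W$ consist of the messages of all strips outside $B\cup\{j\}$, and write $Y_R=(Y_u)_{u\in R}$.

First, every path to $t_j$ from a source of a strip in $B\cup\{j\}$ uses a main edge of $R$. For $s_j$ this is Lemma 4.3. For $i\in B_j(u)$, a path from $s_i$ enters $t_j$ just after the main edge of some site $w$ of $j$. Either $w=u$, or the Crossing Lemma shows that the path contains $e_u$. By Fact 2.3, $\hat X_j$ is a function of $(Y_R,W)$. Since $W$ is independent of $X_j$,

$$I(X_j;\hat X_j)\le I(X_j;Y_R\mid W).\tag{3}$$

Second, let $u,w$ be distinct sites of $R$ and let $i\in B_j(u)$. Since $\rho_j(w)=\rho_j(u)$, the Crossing Lemma shows that there is no path from $s_i$ to $w^-$. By Fact 2.3 with $K=\emptyset$, the symbol $Y_w$ is a function of $X_j$, $W$ and the messages of $B_j(w)$. The sets $B_j(w)$ are disjoint, so the symbols $Y_w$ for $w\in R$ are mutually independent given $(X_j,W)$. Fact 2.4 gives

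$$I(X_j;Y_R\mid W)\le\sum_{u\in R}I(X_j;Y_u\mid W).\tag{4}$$

Finally, apply Fact 2.5 with $W'$ equal to the messages of $B\setminus B_j(u)$. It gives $I(X_j;Y_u\mid W)\le\varphi_j(u)$. Combining this with (3) and (4) proves the lemma. ☐

### 5.4 Rate Analysis

We need one more statement, which is proved in Section 6. It is the only place where the randomness of the labels matters.

**THEOREM 5.4 (Cut Theorem).** *If $0<\epsilon<1$ and $q\ge384L/\epsilon^3$, the labels can be chosen so that deleting any set of at most $(1-\epsilon)N$ edges leaves at least $\epsilon k/4$ pairs connected.*

It is convenient to give each edge an *owner* site. The site $v$ owns $e_v$, every edge entering $v^-$, and every edge from $v^+$ to a sink. A source-sink path that uses an edge also uses the main edge of its owner.

PROOF OF THEOREM 3.2. Choose the labels as in Theorem 5.4. Then $CUT\ge(1-\epsilon)N$. The main edges form a multicut, so $CUT\le N$.

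Sum Lemma 5.3 over all $L$ rows of all strips, and then apply Lemma 5.2. Every code satisfies

$$L\sum_j I(X_j;\hat X_j)\le\sum_u\sum_{j\ni u}\varphi_j(u)\le NT.\tag{5}$$

Let $(r_j)$ be achievable, and take a code as in Definition 2.2 with $\eta\le1/2$. Write $H_2$ for the binary entropy function. By Fano's inequality,

$$I(X_j;\hat X_j)\ge(1-\eta)T(r_j-\eta)-H_2(\eta).$$

Substitute this into (5), divide by $T\ge1$, and let $\eta\to0$. We get $\sum_j r_j\le N/L$, so $CODE\le N/L$.

For the lower bound on $FLOW$, take an optimal solution of (1) and move the length of each edge to the main edge of its owner. This preserves feasibility and value. By Lemma 4.3, the main edges of length at least $1/L$ now form a multicut. Hence $CUT\le L\cdot FLOW$, and $FLOW\ge(1-\epsilon)N/L$. ☐

## 6. PROOF OF THE CUT THEOREM

Let $U$ be a set of sites. Say that strip $j$ *survives* in $U$ if it has sites $v_1,\dots,v_L\in U$, in increasing layers, with $\rho_j(v_\ell)=\ell$ for every $\ell$. These sites give an $s_j$-$t_j$ path all of whose edges are owned by sites of $U$.

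If at most $(1-\epsilon)N$ edges are deleted, at least $\epsilon N$ sites own no deleted edge. So it suffices to find labels for which at least $\epsilon k/4$ strips survive in every set $U$ with $|U|\ge\epsilon N$.

Fix such a set $U$. Call a strip *rich* if at least an $\epsilon/2$ fraction of its sites lie in $U$. This does not depend on the labels. All strips have the same size and every site lies in $q$ of them, so the average fraction is at least $\epsilon$. Hence at least $\epsilon k/2$ strips are rich.

### 6.1 Scanning One Strip

**LEMMA 6.1.** *A rich strip fails to survive in $U$ with probability at most $e^{-11q/\epsilon}$.*

PROOF. Call a column of the strip *good* if it has at least $\epsilon q/4$ sites in $U$. By averaging, at least $\epsilon q/4$ columns are good.

Scan the good columns in order, exposing their labels one column at a time. Suppose that $v_1,\dots,v_{\ell-1}$ have been found. If the current column has a site of $U$ with label $\ell$, take it as $v_\ell$. Otherwise the column is a *miss*. Stop once $v_L$ is found. Given the earlier columns, a miss has probability at most

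$$(1-1/L)^{\epsilon q/4}\le e^{-\epsilon q/(4L)}.$$

If the scan never finds $v_L$, it has at least $\epsilon q/4-L\ge\epsilon q/8$ misses. There are at most $2^q$ possible sets of misses. So the failure probability is at most

$$2^q\exp\Big(-\frac{\epsilon^2q^2}{32L}\Big)\le\exp\Big(q-\frac{12q}{\epsilon}\Big)\le e^{-11q/\epsilon},$$

where we used $q/L\ge384/\epsilon^3$. ☐

### 6.2 The Union Bound

Different strips have independent labels, and $kq=N$. So the probability that at least $\epsilon k/4$ rich strips fail is at most

$$2^k\exp\Big(-\frac{11q}{\epsilon}\cdot\frac{\epsilon k}{4}\Big)=2^ke^{-11N/4}.$$

There are at most $2^N$ sets $U$, and $2^{N+k}e^{-11N/4}\le4^Ne^{-11N/4}<1$. Thus, for some choice of labels, fewer than $\epsilon k/4$ rich strips fail in every such $U$. At least $\epsilon k/2-\epsilon k/4$ strips then survive, which proves Theorem 5.4. ☐

## 7. CONSEQUENCES FOR DIRECTED SPARSEST CUT

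Give every pair unit demand. The *sparsity* of an edge set is its size divided by the number of pairs it separates. The *concurrent coding rate* is the supremum of those $r$ for which $(r,\dots,r)$ is achievable.

**THEOREM 7.1.** *For every large $n$ there is an acyclic $n$-node network, with unit capacities and demands, whose minimum sparsity is $\Omega(n^{1/18})$ and whose concurrent coding rate is $O(1)$.*

PROOF. Take the network of Corollary 3.3, with labels given by Theorem 5.4 for $\epsilon=1/2$. Repeat the following step for as long as possible. If some edge set $F$ separates a nonempty set $A$ of the remaining pairs and $|F|<(q/2)|A|$, discard the pairs in $A$.

The union of all the sets $F$ used has at most $qk/2=N/2$ edges, and it separates every discarded pair. By Theorem 5.4, at least $k/8$ pairs remain. For these pairs, the minimum sparsity is at least $q/2$.

A code for the remaining pairs is a code for the original network in which the discarded pairs have constant messages. Its total rate is therefore at most $N/L$. So the concurrent coding rate is at most $(N/L)/(k/8)=8q/L=O(1)$. ☐

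An *edge-cut inequality* has the form $\sum_{j\in A}r_j\le|F|$, where $F$ separates every pair in $A$. Section 2.3 shows that codes can violate such inequalities. The cut bounds of [11, 13, 14] each identify some that codes must obey. In the network of Theorem 7.1, the rates $r_j=q/2$ satisfy *all* edge-cut inequalities, yet they must be scaled down by a factor of $\Omega(n^{1/18})$ to become achievable. Hence no choice of edge-cut inequalities approximates the capacity of directed networks within a factor of $n^{o(1)}$.

## 8. REFERENCES

[1] A. Agarwal, N. Alon, and M. Charikar. Improved Approximation for Directed Cut Problems. In *STOC*, 2007.

[2] A. Agarwal and M. Charikar. On the Advantage of Network Coding for Improving Network Throughput. In *IEEE Information Theory Workshop*, 2004.

[3] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network Information Flow. *IEEE Transactions on Information Theory*, 46(4), 2000.

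[4] A. Blasiak. Multicut Lower Bounds via Network Coding. arXiv:1305.3869, 2013.

[5] G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge Girth: A Unifying Notion in Network Design. In *FOCS*, 2023.

[6] G. Bodwin and L. Samborska. Improved Upper Bounds for the Directed Flow-Cut Gap. arXiv:2604.03412, 2026.

[7] J. Chuzhoy and S. Khanna. Polynomial Flow-Cut Gaps and Hardness of Directed Cut Problems. *Journal of the ACM*, 56(2), 2009.

[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[9] D. Gale. Neighborly and Cyclic Polytopes. In *Proceedings of Symposia in Pure Mathematics*, volume 7, 1963.

[10] A. Gupta. Improved Results for Directed Multicut. In *SODA*, 2003.

[11] N. J. A. Harvey, R. Kleinberg, and A. Rasala Lehman. Comparing Network Coding with Multicommodity Flow for the $k$-Pairs Communication Problem. MIT technical report, 2004. See also: On the Capacity of Information Networks. *IEEE Transactions on Information Theory*, 52(6), 2006.

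[12] W. Hesse. Directed Graphs Requiring Large Numbers of Shortcuts. In *SODA*, 2003.

[13] S. Kamath, D. Tse, and V. Anantharam. Generalized Network Sharing Outer Bound and the Two-Unicast Problem. In *NetCod*, 2011.

[14] G. Kramer and S. A. Savari. Edge-Cut Bounds on Network Coding Rates. *Journal of Network and Systems Management*, 14(1), 2006.

[15] T. Leighton and S. Rao. Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms. *Journal of the ACM*, 46(6), 1999.

[16] M. Saks, A. Samorodnitsky, and L. Zosin. A Lower Bound on the Integrality Gap for Minimum Multicut in Directed Networks. *Combinatorica*, 24(3), 2004.

[17] An $\Omega(\sqrt{\log k})$ to $O(\log k)$ Gap Between the Cut Bound and Network Coding Capacity in Undirected Multiple-Unicast Networks. Preprint, arXiv:2612.43920.
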